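# NEAR-OPTIMAL LOW-RANK PLUS VECCHIA APPROXIMATION FOR EVERY SPARSITY PATTERN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank plus Vecchia approximation subtracts a low-rank matrix from a positive definite matrix and fits a sparse inverse Cholesky factor to what remains. This paper shows that the low-rank part can be chosen nearly optimally, for every matrix and every sparsity pattern. Let $\mathrm{OPT}_k$ be the least Kullback–Leibler error attainable with rank $k$ and a given pattern with $s$ entries per column. A polynomial-time randomized algorithm uses rank $r=O(sk(\varepsilon^{-1}+\log n))$ and attains expected error $(1+\varepsilon)\mathrm{OPT}_k+2r\log\kappa$, where $\kappa\ge \mathrm e$ bounds the condition number. A second algorithm never inverts or factors the matrix. It solves a linear system with $\mathrm{OPT}_k+s^2k^2$ matrix–vector products, up to logarithmic factors. Both algorithms supplement pivots with damped Nyström updates. Under a standard complexity assumption, no efficient rule that only selects pivots comes within a factor $n^{1-\delta}$ of the best pivots.

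**Key words.** Vecchia approximation, Nyström approximation, Kullback–Leibler divergence, preconditioning, adaptive sampling

**AMS subject classifications.** 65F08, 65F55, 68W20, 68Q17

## 1. Motivation.

How should the low-rank part of a low-rank plus sparse approximation be chosen, and how close can an efficient algorithm get to the best choice?

We measure an approximation $M$ of a positive definite matrix $A$ by the divergence $\mathrm{KL}(A\|M)$ between the corresponding centered Gaussians. Vecchia approximation [22] minimizes this error for a given sparsity pattern [19]. The same error controls preconditioned conjugate gradient (PCG). By Kaporin's bound [14], PCG reduces the $M^{-1}$-norm of the residual by a factor $\eta$ within

$$\lceil 3\,\mathrm{KL}(A\|M)+\log_2(1/\eta)\rceil \tag{1.1}$$

iterations.

Several recent methods add a low-rank matrix to a Vecchia approximation of the residual [9, 23]. Kaminetz [12] and Kaminetz and Webber [13] showed that a column Nyström plus Vecchia (CNV) approximation is itself a Vecchia approximation, so its entries are optimal once the pivots are fixed. The remaining problem is to choose the low-rank part. For the diagonal pattern, [12, Theorem 4.3] states that greedy pivoting is nearly optimal. However, that argument applies to the reversed divergence, and the statement for $\mathrm{KL}(A\|M)$ is false (section 5).

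Other guarantees address neighboring problems. They control the low-rank part alone [3], optimize it with the sparse part held fixed [1], or require special kernels [19] or incoherence [2]. Semidefinite programming can compete with the best preconditioner in a convex cone [10], but the family considered here is not convex. For the diagonal pattern, our problem is maximum likelihood factor analysis [15], whose exact version is NP-hard [21]. It is therefore natural to allow extra rank, as in [17], where the error is an additive $\varepsilon\|A\|_{\mathrm F}^2$ in the squared Frobenius norm.

This paper assumes nothing about the matrix beyond positive definiteness, and nothing about the pattern beyond its number $s$ of entries per column. In particular, it covers the nearest neighbor patterns used in practice. There are three contributions.

1. A randomized algorithm comes within a factor $1+\varepsilon$ of the best rank-$k$ plus Vecchia approximation, up to an additive term $2r\log\kappa$. Its rank $r=O(sk(\varepsilon^{-1}+\log n))$ does not depend on the conditioning (Theorem 3.1).
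2. A second algorithm needs no information about $A^{-1}$ beyond a bound on the condition number. Including setup, it matches (1.1) for the best rank-$k$ plus Vecchia preconditioner, up to logarithmic factors and an additive $s^2k^2$ (Theorem 4.1).
3. No efficient pivot chooser has a comparable guarantee, under a standard complexity assumption (Theorem 5.2).

Section 2 defines the approximations. Sections 3 and 4 analyze the two algorithms, and section 5 treats pivot selection. Appendix A counts operations.

**1.1. Notation.** Matrices are real, $A$ is $n\times n$ and positive definite, $n\ge3$, and $1\le k\le n$. Arithmetic is exact, and $O(\cdot)$ hides absolute constants. We write $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$, and

$$\mathrm{KL}(A\|M)=\tfrac12\operatorname{tr}\varphi(M^{-1}A),\qquad \varphi(\lambda)=\lambda-1-\log\lambda .$$

For a positive semidefinite matrix $B$, the Nyström approximation with test matrix $W$ is $B\langle W\rangle=BW(W^\top BW)^+W^\top B$. The Schur complement for an index set $J$ is $B/J=B-B\langle \mathbf I_{:,J}\rangle$.

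Throughout, $y\sim\mathcal N(0,A)$, $y_{>i}=(y_{i+1},\dots,y_n)$, and $\sigma_i^2=\operatorname{Var}(y_i\mid y_{>i})$. We regard centered, jointly Gaussian variables as vectors in a Hilbert space whose inner product is covariance. A conditional variance is then a squared distance to a subspace. The orthogonal projector onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$. The symbol $\mathbb E$ averages over the random choices of an algorithm.

## 2. Methods for low-rank plus sparse approximation.

**2.1. Vecchia approximation.** Fix a sparsity pattern $\{i\}\subseteq S_i\subseteq\{i,\dots,n\}$ with $|S_i|\le s$, and put $P_i=S_i\setminus\{i\}$. Let $x\sim\mathcal N(0,B)$ with $B\succ0$. The Vecchia factor $C$ of $B$ has columns $c_i$ supported on $S_i$, where $c_i^\top x$ is the residual of $x_i$ after regression on $x_{P_i}$, scaled to unit variance. The Vecchia approximation $\hat B=(CC^\top)^{-1}$ has error [12, (4.8)]

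$$\mathrm{KL}(B\|\hat B)=\sum_i\frac12\log\frac{\operatorname{Var}(x_i\mid x_{P_i})}{\operatorname{Var}(x_i\mid x_{>i})}. \tag{2.1}$$

**2.2. Low-rank plus Vecchia.** Let $\mathcal M_k$ be the set of positive definite matrices of the form

$$L+T^{-\top}DT^{-1}.$$

Here $L\succeq0$ has rank at most $k$, $D\succeq0$ is diagonal, and $T$ is unit lower triangular with column $i$ supported on $S_i$. Our benchmark optimizes all three components jointly:

$$\mathrm{OPT}_k=\inf_{M\in\mathcal M_k}\mathrm{KL}(A\|M).$$

Every CNV approximation with $k$ pivots, whose residual inherits the given pattern, belongs to $\mathcal M_k$. In that case $D$ vanishes on the pivots.

**2.3. Pivot updates and damped updates.** Our algorithms start from the residual $B=A$ and change it in two ways:

$$B\leftarrow B/J\quad\text{(pivot update)},\qquad B\leftarrow B-\tfrac12B\langle W\rangle\quad\text{(damped update)}.$$

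At every stage, $B=\operatorname{Cov}(y\mid\mathcal Z)$ for a subspace $\mathcal Z$ of Gaussian variables. Write $\bar y_i=y_i-\Pi_{\mathcal Z}y_i$. A pivot update adds $y_J$ to $\mathcal Z$. A damped update adds the variables $z_l=v_l+\xi_l$, where $(v_l)$ is an orthonormal basis of $\operatorname{span}(W^\top\bar y)$ and the $\xi_l$ are fresh standard normals.

Thus $\mathcal Z$ is spanned by $y_I$, where $I$ is the set of all pivots so far, and by the vector $z$ of all damped variables. The residual vanishes on the rows and columns in $I$, and its remaining block is positive definite. Let $C$ and $\hat B$ be the Vecchia factor and approximation of that block, with pattern $S_i\setminus I$. We pad $C$ with zero rows and $\hat B$ with zero rows and columns. The resulting approximation is

$$\hat A=(A-B)+\hat B\in\mathcal M_{\dim\mathcal Z}. \tag{2.2}$$

For any subspace $\mathcal Z$, define

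$$\mathcal P_i=\mathcal Z+\operatorname{span}(y_{P_i}),\qquad d_i(\mathcal Z)=\operatorname{dist}(y_i,\mathcal P_i)^2 .$$

For the subspaces above, $d_i(\mathcal Z)=(B/P_i)_{ii}$. When $i\notin I$, the *innovation* $e_i=c_i^\top\bar y$ is the unit vector along $y_i-\Pi_{\mathcal P_i}y_i$. The Gram matrix of the innovations is $R=C^\top BC$.

## 3. Near-optimal approximations.

The greedy rule in [12] multiplies a residual variance by a diagonal entry of $A^{-1}$. We use a similar score, built from any numbers $h_i\ge\sigma_i^{-2}$. Define

$$w_i(\mathcal Z)=\tfrac12\log_+\!\big(h_id_i(\mathcal Z)\big),\qquad \beta=\tfrac12\sum_i\log(h_i\sigma_i^2),\qquad \kappa=\max\{\mathrm e,\ \max_iA_{ii}h_i\}.$$

One Cholesky factorization gives the *exact* values $h_i=\sigma_i^{-2}$. For these, $\beta=0$ and $\kappa\le\max\{\mathrm e,\operatorname{cond}A\}$.

> **Algorithm 3.1** Sampled neighborhoods with damped Nyström updates
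>
> Set $c=1/2500$, $N=\lceil c^{-1}\log n\rceil$, and $B\leftarrow A$. For $t=1,\dots,N$:
>
> 1. Compute the scores $w_i$. Stop if they all vanish.
> 2. Let $C_+$ hold the columns of $C$ with $w_i>0$. Set $W=C_+(C_+^\top BC_+)^q\,\Omega$, where $\Omega$ is standard Gaussian with $k$ columns and $q=\Theta(\log n)$.
> 3. Set $\varepsilon_t=\min\{1,\frac\varepsilon2(1-\frac c2)^{t-N}\}$. Draw $m_t=\lceil24k/\varepsilon_t\rceil$ independent indices $j$ with probabilities proportional to $w_j$. Let $J$ be the union of their sets $S_j$.
> 4. Update $B\leftarrow(B-\frac12B\langle W\rangle)/J$.
>
> Return $\hat A$ from (2.2).

**Theorem 3.1** (Near-optimality for every pattern). *For every $A$, every pattern, and every $\varepsilon\in(0,1]$, Algorithm 3.1 returns $\hat A\in\mathcal M_r$, where $r=\sum_t(k+sm_t)=O(sk(\varepsilon^{-1}+\log n))$, and*

$$\mathbb E\,\mathrm{KL}(A\|\hat A)\le(1+\varepsilon)\,\mathrm{OPT}_k+\varepsilon\beta+2r\log\kappa .$$

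*Given $h$, it uses $O(k\log^2n)$ products with $A$, $O(n(s^2+r))$ entries of $A$, and $n\operatorname{poly}(r)$ other operations.*

The proof uses two potentials, both of which decrease termwise as $\mathcal Z$ grows:

$$\Phi(\mathcal Z)=\sum_iw_i(\mathcal Z),\qquad \Psi(\mathcal Z)=\sum_i\max\Big\{\tfrac12\log\big(h_id_i(\mathcal Z)\big),\,-1\Big\}\le\Phi(\mathcal Z).$$

The first two lemmas relate them to the output and to the benchmark.

**Lemma 3.2.** *Let $\mathcal Z$ be built as in subsection 2.3, with $\dim\mathcal Z\le r$. For $i\notin I$, put $\gamma_i=-\frac12\log\big(h_i\operatorname{Var}(y_i\mid y_{>i},\mathcal Z)\big)$. Then*

$$\sum_{i\notin I}\gamma_i\le\tfrac r2\log\kappa-\beta,\qquad \mathrm{KL}(A\|\hat A)\le\Psi(\mathcal Z)+r+\tfrac r2\log\kappa-\beta .$$

*If $h$ is exact, then every $\gamma_i\ge0$.*

*Proof.* Each $z_l$ has variance $2$. It equals fresh unit noise plus a linear combination of $y$ and earlier damped variables, so $\det\operatorname{Cov}(z\mid y)=1$. By Hadamard's inequality,

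$$\prod_{i\notin I}\operatorname{Var}(y_i\mid y_{>i},\mathcal Z)=\frac{\det\operatorname{Cov}(y,z)}{\det\operatorname{Cov}(y_I,z)}\ge\frac{\det A}{2^{r-|I|}\prod_{i\in I}A_{ii}} .$$

Since $\det A\cdot\prod_{i=1}^nh_i=\mathrm e^{2\beta}$, the first bound follows.

Adding an independent $\mathcal N(0,A-B)$ vector to two distributions cannot increase their divergence. Hence (2.1) gives

$$\mathrm{KL}(A\|\hat A)\le\sum_{i\notin I}\Big[\tfrac12\log(h_id_i(\mathcal Z))+\gamma_i\Big]\le\Psi(\mathcal Z)+|I|+\sum_{i\notin I}\gamma_i .$$

The last claim holds because conditioning reduces variance. ∎

The next lemma uses the standard lifting to latent variables, as in [6].

**Lemma 3.3.** *For every $\omega>\mathrm{OPT}_k+\beta$, there is a subspace $\mathcal U$ of dimension at most $k$, jointly Gaussian with $y$, such that $\Phi(\mathcal U)\le\omega$.*

*Proof.* By continuity, we can choose $M=FF^\top+T^{-\top}DT^{-1}\in\mathcal M_k$ with $F\in\mathbb R^{n\times k}$, $D\succ0$, and $\mathrm{KL}(A\|M)\le\omega-\beta$. Let $\hat p(y,u)$ be the density under which $u\sim\mathcal N(0,\mathbf I_k)$ and $T^\top(y-Fu)\sim\mathcal N(0,D)$ are independent. Under $\hat p$, the law of $y_i$ given $(y_{>i},u)$ depends only on $(y_{P_i},u)$.

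Couple $u$ to our vector $y\sim\mathcal N(0,A)$ through the Gaussian density $p(y,u)=p(y)\hat p(u\mid y)$, and let $\mathcal U=\operatorname{span}(u)$. The divergence of $p$ from $\hat p$ equals $\mathrm{KL}(A\|M)$. The chain rule in the order $u,y_n,\dots,y_1$ and Gibbs' inequality give

$$\mathrm{KL}(A\|M)\ge\sum_i\frac12\log\frac{d_i(\mathcal U)}{\operatorname{Var}(y_i\mid y_{>i},u)}\ge\sum_i\frac12\log_+\frac{d_i(\mathcal U)}{\sigma_i^2}\ge\Phi(\mathcal U)-\beta .$$

The middle inequality holds because each term on its left is nonnegative and each denominator is at most $\sigma_i^2$. ∎

The main step is to show that one round recovers a fixed fraction of the advantage of $\mathcal U$. Principal components alone need not do so. A vector in $\mathcal U$ can be nearly orthogonal to $e_i$ and still predict it well after cancellation against $y_{P_i}$. We show that the sampled neighborhoods either reproduce this cancellation or transfer its benefit to another $k$-dimensional subspace, which principal components can detect. The argument combines adaptive sampling [3, 5] with a leave-one-out symmetry of the kind used in [4, 7].

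**Lemma 3.4** (Progress in one round). *Suppose $\dim\mathcal U\le k$ and $\Phi(\mathcal U)\le\omega$. Let $Y$ and $Y'$ be the values of $(\Psi(\mathcal Z)-\omega)_+$ before and after round $t$. Conditionally on the earlier rounds,*

$$\mathbb E\,Y'\le(1-c)Y+c\,\varepsilon_t\omega .$$

*Proof.* Since $Y'\le Y$, we may assume $Y>\varepsilon_t\omega$. Put $g_i=(w_i(\mathcal Z)-w_i(\mathcal U))_+$ and $\Gamma=\sum_ig_i$. Then $\Gamma\ge\Phi(\mathcal Z)-\omega\ge Y$. Also $\Phi(\mathcal Z)>(1+\varepsilon_t)\omega$, so $\Gamma/\Phi(\mathcal Z)\ge\varepsilon_t/2$.

*Step 1: representing the gains.* Suppose $g_i>0$, and let $b_i$ be the projection of $e_i$ onto $\mathcal P_i+\mathcal U$. Since $d_i(\mathcal Z+\mathcal U)\le d_i(\mathcal U)\le \mathrm e^{-2g_i}d_i(\mathcal Z)$, we have $\|e_i-b_i\|\le \mathrm e^{-g_i}$. We distinguish two cases.

- If $g_i<2$, call $i$ *small*. Set $a_i=b_i/\|b_i\|$, and choose $u_i\in\mathcal U$ with $a_i-u_i\in\mathcal P_i$.
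- If $g_i\ge2$, call $i$ *large*. Set $a_i=\mathrm e^{g_i}(e_i-b_i)$, and choose $u_i\in\mathcal U$ with $a_i-u_i\in \mathrm e^{g_i}e_i+\mathcal P_i$.

In both cases,

$$\|a_i\|\le1,\qquad a_i-u_i\in\mathcal Z+\operatorname{span}(y_{S_i}). \tag{3.1}$$

No bound on $\|u_i\|$ will be needed.

*Step 2: the sample covers much of the gain.* For the analysis only, accept each sampled index $j$ with probability $g_j/w_j(\mathcal Z)$. The number $\nu$ of accepted indices is binomial with mean at least $12k$, so $\nu\ge12k$ with probability at least $1/2$ [11]. Given $\nu$, the accepted indices $j_1,\dots,j_\nu$ are independent with distribution $g/\Gamma$.

Call an index $i$ with $g_i>0$ *covered* if there is $v\in\mathcal U$ such that

$$u_i=\sum_{l=1}^\nu\langle u_{j_l},v\rangle u_{j_l}\quad\text{and}\quad\|a_i-\tilde a_i\|\le3,\qquad\text{where }\tilde a_i=\sum_{l=1}^\nu\langle u_{j_l},v\rangle a_{j_l}. \tag{3.2}$$

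Fix $\nu\ge12k$, and draw one more index $j_0$ from $g/\Gamma$. Let $H$ be the orthogonal projector of $\mathbb R^{\nu+1}$ onto $\{(\langle u_{j_l},v\rangle)_{l=0}^\nu:v\in\mathcal U\}$, and put $\rho_l=a_{j_l}-\sum_{l'}H_{ll'}a_{j_{l'}}$. Then $\operatorname{tr}H\le k$ and $\sum_l\|\rho_l\|^2\le\nu+1$. By exchangeability and Markov's inequality, with probability at least $1/2$ we have both $H_{00}\le1/3$ and $\|\rho_0\|\le2$.

Row $0$ of $H$ has the form $H_{0l}=\langle u_{j_l},v_0\rangle$ for some $v_0\in\mathcal U$. Since $H$ fixes its range, $\sum_{l=0}^\nu H_{0l}u_{j_l}=u_{j_0}$. Therefore $v=v_0/(1-H_{00})$ satisfies the first condition in (3.2) for $i=j_0$. For this choice, $a_{j_0}-\tilde a_{j_0}=\rho_0/(1-H_{00})$ has norm at most $3$. So $j_0$ is covered with probability at least $1/2$, and

$$\mathbb E\sum_{i\text{ covered}}g_i\ge\Gamma/4. \tag{3.3}$$

*Step 3: covered indices give progress.* Put $\mathcal P_i'=\mathcal P_i+\operatorname{span}(y_J)$. For a covered index, (3.1) and (3.2) show that $\tilde a_i-u_i\in\mathcal P_i'$. Moreover, all the vectors $\tilde a_i$ lie in one subspace $\mathcal T$ of dimension at most $k$, because they depend linearly on $v$.

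If $i$ is large, then $a_i-\tilde a_i\in \mathrm e^{g_i}e_i+\mathcal P_i'$. Hence $\operatorname{dist}(e_i,\mathcal P_i')\le3\mathrm e^{-g_i}\le \mathrm e^{-0.45g_i}$.

If $i$ is small, then $a_i-\tilde a_i\in\mathcal P_i'$ and $\|\tilde a_i\|\le4$. Hence

$$\|b_i\|=\langle e_i,a_i\rangle\le3\|\Pi_{\mathcal P_i'}e_i\|+4\|\Pi_{\mathcal T}e_i\| .$$

Since $\|b_i\|^2\ge1-\mathrm e^{-2g_i}\ge0.49g_i$, the Cauchy–Schwarz inequality gives

$$\|\Pi_{\mathcal P_i'}e_i\|^2+\|\Pi_{\mathcal T}e_i\|^2\ge0.49\,g_i/25. \tag{3.4}$$

When $w_i>0$, the $i$th term of $\Psi$ can fall by $w_i+1$ before it is truncated. Adding only $y_J$ to $\mathcal Z$ therefore lowers $\Psi$ by at least

$$\Delta_1=0.45\sum_{\text{covered, large}}g_i+\frac12\sum_{\text{covered, small}}\|\Pi_{\mathcal P_i'}e_i\|^2 .$$

Now let $\mathcal V=\operatorname{span}(W^\top\bar y)$. This is the result of randomized subspace iteration on the vectors $\{e_i:w_i>0\}$. By [16, Theorem 1], with probability at least $0.99$, the sum $\sum_{w_i>0}\|\Pi_{\mathcal V}e_i\|^2$ is at least half of its maximum over all $k$-dimensional subspaces. This event is independent of the sampling. The squared distance from $e_i$ to the span of the new damped variables is $1-\frac12\|\Pi_{\mathcal V}e_i\|^2$. On this event, adding only those variables therefore lowers $\Psi$ by at least

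$$\Delta_2=\frac18\sum_{\text{covered, small}}\|\Pi_{\mathcal T}e_i\|^2 .$$

By monotonicity, the whole round then lowers $\Psi$ by at least $\frac15\Delta_1+\frac45\Delta_2$. By (3.4), this is at least $\frac1{520}\sum_{\text{covered}}g_i$.

In summary, $\Psi$ falls by at least $\theta\Gamma/520$ for a random $\theta\in[0,1]$, and $\mathbb E\theta\ge0.99/4$ by (3.3). Since $\Gamma\ge Y$, we get $Y'\le(1-\theta/520)Y$, and so $\mathbb EY'\le(1-c)Y$. ∎

*Proof of Theorem 3.1.* The rank bound follows from $\sum_t\varepsilon_t^{-1}\le N+4/(c\varepsilon)$. Take $\omega$ and $\mathcal U$ from Lemma 3.3. Initially, $Y\le\frac n2\log\kappa$. By Lemma 3.4, the final value satisfies

$$\mathbb EY\le \mathrm e^{-cN}\frac n2\log\kappa+\frac{c\,\varepsilon\omega}2\sum_{j\ge0}\Big(\frac{1-c}{1-c/2}\Big)^j\le\frac12\log\kappa+\varepsilon\omega .$$

An early stop causes no difficulty, since it forces $Y=0$. Letting $\omega$ decrease to $\mathrm{OPT}_k+\beta$, we obtain

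$$\mathbb E\,\Psi(\mathcal Z)\le(1+\varepsilon)(\mathrm{OPT}_k+\beta)+\tfrac12\log\kappa. \tag{3.5}$$

Lemma 3.2 now gives the error bound. Appendix A gives the cost. ∎

Because $\mathcal M_k$ contains the CNV approximations, Algorithm 3.1 competes with the best $k$ pivots. It thus provides a guarantee of the kind sought in [12], for every pattern.

Inaccuracy in $h$ enters the error through $\varepsilon\beta$ rather than $\beta$. For example, if $A=A_0+\mu\mathbf I$ is a kernel matrix with nugget $\mu>0$, the choice $h_i=1/\mu$ requires no computation. In that case $\beta=\frac12\log\det(\mathbf I+A_0/\mu)$ is the information gain.

## 4. Application: Preconditioning without an inverse.

For a general matrix, computing $h$ by factorization would defeat the purpose of a preconditioner. This section removes $h$ from the algorithm, at the price of a logarithmic factor in the error. The new algorithm finds inaccurate columns by filtering a random vector through the Gram matrix $R$. Its inputs are $k$, a number $\ell\ge\log(n\operatorname{cond}A)$, and an error budget $K$.

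> **Algorithm 4.1** Inverse-free low-rank plus Vecchia preconditioner
>
> Set $N'=\lceil c_1sk\ell^2\rceil$ and $B\leftarrow A$. Draw $t$ uniformly from $\{0,\dots,N'-1\}$, and repeat the following steps $t$ times.
>
> 1. Let $R=C^\top BC$. Compute $\hat\lambda$ such that $\|R\|\le\hat\lambda\le2\|R\|$ with probability at least $0.95$. Set $\tau=\max\{1,\hat\lambda/K\}$.
> 2. Choose a polynomial $\pi$ with $\frac12\le(\lambda+\tau)\pi(\lambda)^2\le2$ on $[0,\hat\lambda]$. Set $x=(R-\mathbf I)\pi(R)x_0$, where $x_0$ is standard Gaussian. If $x=0$, skip step 3.
> 3. Draw $j$ with probability $x_j^2/\|x\|^2$. Set $W=C\pi(R)x$, and update $B\leftarrow(B-\frac12B\langle W\rangle)/S_j$.
>
> Return the preconditioner $M$ given by $M^{-1}=\hat A^{-1}+\mathbf I/\operatorname{tr}A$.

If every index becomes a pivot, the remaining rounds do nothing.

**Theorem 4.1** (Competing with the best preconditioner). *There are absolute constants $c_1,c_2$ with the following property. If $K\ge c_2(\mathrm{OPT}_k+s^2k\ell^3)$, then with probability at least $0.9$,*

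$$\mathrm{KL}(A\|M)\le\ell K .$$

*The low-rank part has rank $O(s^2k\ell^2)$, and the construction uses $O(sk\ell^2\sqrt K\log K)$ products with $A$. If $K$ is within a constant factor of its lower bound, the construction and a PCG solve to relative residual $\eta$ together use*

$$O\big(\ell\cdot\mathrm{OPT}_k+\ell^5s^2k^2+\log(1/\eta)\big)$$

*products with $A$.*

In the analysis, $h$ is exact, so $\beta=0$ and $\log\kappa\le\ell$. We measure progress by the information that $\mathcal Z$ holds about a good latent vector. Information potentials of this kind are familiar from correlation rounding [18]. The latent vector in Lemma 3.3 may hold arbitrarily much information about $y$, so we first replace it using Theorem 3.1.

**Lemma 4.2.** *There is a vector $u$, jointly Gaussian with $y$, whose span $\mathcal U$ satisfies*

$$\dim\mathcal U=O(sk\ell),\qquad\Phi(\mathcal U)\le2\,\mathrm{OPT}_k+O(sk\ell^2),\qquad\log\frac{\det\operatorname{Cov}(u)}{\det\operatorname{Cov}(u\mid y)}=O(sk\ell^2).$$

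*Proof.* Apply (3.5) with $\varepsilon=1$. Some outcome $\mathcal Z=\operatorname{span}(y_I,z)$ of Algorithm 3.1 has dimension $r=O(sk\ell)$ and $\Psi(\mathcal Z)\le2\,\mathrm{OPT}_k+\ell$. For $i\notin I$, we have $\frac12\log(h_id_i(\mathcal Z))\ge-\gamma_i$. Lemma 3.2 therefore gives $\Phi(\mathcal Z)\le\Psi(\mathcal Z)+r+r\ell/2$.

In each round, the vectors $v_l$ are orthonormal and orthogonal to the earlier damped variables. They lie in the span of $y$ and those variables. So each round at most halves $\operatorname{Cov}(y\mid z)$ in the Loewner order, and at the end $\operatorname{Cov}(y\mid z)\succeq2^{-N}A$.

Let $\theta=2^{-N}\lambda_{\min}(A)/n$. Let $u$ consist of $z$ and of the variables $y_I$ perturbed by independent noise of variance $\theta$. For $i\notin I$, let $\alpha$ be the coefficient vector of $y_I$ in the regression of $y_i$ on $(y_{P_i\setminus I},y_I,z)$. The lower bound on $\operatorname{Cov}(y\mid z)$ gives $d_i(\mathcal Z)\ge n\theta\|\alpha\|^2$. Using the same coefficients with $u$ gives $d_i(\mathcal U)\le(1+1/n)d_i(\mathcal Z)$. For $i\in I$, we have $d_i(\mathcal U)\le\theta\le\sigma_i^2$. Hence $\Phi(\mathcal U)\le\Phi(\mathcal Z)+\frac12$.

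Finally, $\det\operatorname{Cov}(u\mid y)=\theta^{|I|}$. By Hadamard's inequality, the logarithm in the statement is at most $r\log(1+2^Nn\operatorname{cond}A)=O(r\ell)$. ∎

For $\tau\ge1$ and $\lambda\ge0$, define

$$\chi(\lambda)=\frac{(\lambda-1)^2}{\lambda+\tau},\qquad\text{so that}\qquad\lambda+\tau-\chi(\lambda)=\frac{(\tau+1)(2\lambda+\tau-1)}{\lambda+\tau}\le4\tau. \tag{4.1}$$

The next lemma shows that the diagonal of $\chi(R)$ detects any error that a given block does not explain.

**Lemma 4.3.** *Let $R\succ0$ have unit diagonal. For every index set $F$,*

$$\operatorname{tr}\chi(R)\le-4\log\det R_{F,F}+9\sum_{i\notin F}\chi(R)_{ii}.$$

*Proof.* Let $Q$ be the coordinate projector onto the complement of $F$. Put $X=\operatorname{tr}\chi(R)$, $m=\operatorname{tr}Q\chi(R)$, and $G=(R-\mathbf I)(R+\tau\mathbf I)^{-1}$. Then $\|G\|\le1$ and $\tau G^2\preceq\chi(R)=G(R-\mathbf I)$. Splitting $G$ into blocks gives

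$$X=\operatorname{tr}\big(G_{F,F}(R_{F,F}-\mathbf I)\big)+2m-\operatorname{tr}\big(QGQ(R-\mathbf I)\big).$$

To bound the first term, expand the inequality $\mathrm{KL}\big(R_{F,F}\,\|\,(\mathbf I-\frac12G_{F,F})^{-1}\big)\ge0$, and use $-a-\log(1-a)\le a^2$ for $|a|\le\frac12$. The result is

$$\operatorname{tr}\big(G_{F,F}(R_{F,F}-\mathbf I)\big)\le-2\log\det R_{F,F}+\tfrac12\|G\|_{\mathrm F}^2\le-2\log\det R_{F,F}+\tfrac12X .$$

By the Cauchy–Schwarz inequality, the last term has magnitude at most $\sqrt m\,\|QGQ(R+\tau\mathbf I)^{1/2}\|_{\mathrm F}$. By (4.1) and $(QGQ)^2\preceq QG^2Q\preceq Q$, the square of this norm is at most $m+4\tau\operatorname{tr}(QG^2Q)\le5m$. Therefore $X/2\le-2\log\det R_{F,F}+(2+\sqrt5)m$. ∎

*Proof of Theorem 4.1.* Take $u$ from Lemma 4.2, and let the noise in the new damped variables be independent of $(y,u)$. Imagine running all $N'$ rounds, so that $\dim\mathcal Z\le r:=(s+1)N'$. The potential

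$$\mathcal I(\mathcal Z)=\frac12\log\frac{\det\operatorname{Cov}(u)}{\det\operatorname{Cov}(u\mid\mathcal Z)}$$

starts at zero and never decreases. It stays below $O(sk\ell^2)$, because $\operatorname{Cov}(u\mid\mathcal Z)\succeq\operatorname{Cov}(u\mid y)$. Let $\Pi=\Pi_{\mathcal Z+\mathcal U}-\Pi_{\mathcal Z}$. Adding a unit vector $v\perp\mathcal Z$ raises $\mathcal I$ by

$$-\tfrac12\log(1-\|\Pi v\|^2)\ge\tfrac12\|\Pi v\|^2. \tag{4.2}$$

Put $K_0=\Phi(\mathcal U)+r\ell/2+\dim\mathcal U$. Once $c_1$ is fixed, we choose $c_2$ so that $K\ge512K_0$. Call a round *productive* if $\|R\|\le\hat\lambda\le2\|R\|$ and $X:=\operatorname{tr}\chi(R)\ge\tau K/4$.

*Step 1: the two sources of error.* Call $i\notin I$ *close* if $\operatorname{span}(\bar y_{S_i})$ contains a unit vector $v$ with $\|\Pi v\|^2>1/4$. Let $F$ contain the other non-pivots. For $i\in F$ and $v\in\operatorname{span}(\bar y_{P_i})$,

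$$\operatorname{dist}(e_i-v,\mathcal Z+\mathcal U)^2=1+\|v\|^2-\|\Pi(e_i-v)\|^2\ge1-2\|\Pi e_i\|^2 .$$

Thus $d_i(\mathcal U)\ge(1-2\|\Pi e_i\|^2)\,d_i(\mathcal Z)$. Since $\|\Pi e_i\|^2\le1/4$, it follows that $\frac12\log(h_id_i(\mathcal Z))\le w_i(\mathcal U)+2\|\Pi e_i\|^2$.

For $j>i$, the innovation $e_j$ lies in $\mathcal Z+\operatorname{span}(y_{>i})$. Writing the Gram determinant as a product of squared distances and using Lemma 3.2, we get

$$-\tfrac12\log\det R_{F,F}\le\sum_{i\in F}\Big[\tfrac12\log(h_id_i(\mathcal Z))+\gamma_i\Big]\le\Phi(\mathcal U)+\frac{r\ell}2+2\sum_{i\notin I}\|\Pi e_i\|^2 .$$

Let $\lambda_l$ be the eigenvalues of $R$, and let $v_l$ be the corresponding orthonormal principal directions of the innovations. Put $\tilde\chi(\lambda)=\lambda\chi(\lambda)/(\lambda+\tau)$. Then $\tilde\chi\le\chi$, and $\lambda\le\tilde\chi(\lambda)+4\tau$ by (4.1). Hence

$$\sum_{i\notin I}\|\Pi e_i\|^2=\sum_l\lambda_l\|\Pi v_l\|^2\le\Lambda+4\tau\dim\mathcal U,\qquad\Lambda:=\sum_l\tilde\chi(\lambda_l)\|\Pi v_l\|^2 .$$

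With $m=\sum_{i\text{ close}}\chi(R)_{ii}$, Lemma 4.3 gives $X\le64\tau K_0+16\Lambda+9m$. In a productive round, $64\tau K_0\le X/2$, and therefore

$$\max\{\Lambda,m\}\ge X/50. \tag{4.3}$$

*Step 2: either source reveals information.* For a centered Gaussian vector $a\not\equiv0$ and an orthogonal projector $Q$,

$$\mathbb E\frac{\|Qa\|^2}{\|a\|^2}\ge\frac{(\mathbb E\|Qa\|)^2}{\mathbb E\|a\|^2}\ge\frac{\mathbb E\|Qa\|^2}{3\,\mathbb E\|a\|^2}. \tag{4.4}$$

The first inequality is Cauchy–Schwarz. The second follows from Hölder's inequality and $\mathbb E\|Qa\|^4\le3(\mathbb E\|Qa\|^2)^2$.

In a productive round, the covariance of $x$ lies between $\frac12\chi(R)$ and $2\chi(R)$. By (4.4), the index $j$ is close with probability at least $m/(12X)$. When it is close, the pivots alone raise $\mathcal I$ by at least $1/8$, by (4.2).

In the basis $(v_l)$, the vector $v=W^\top\bar y$ has independent Gaussian coordinates. Their variances $\lambda_l(\lambda_l-1)^2\pi(\lambda_l)^4$ are within a factor $4$ of $\tilde\chi(\lambda_l)$. By (4.2), the damped update alone raises $\mathcal I$ by at least $\|\Pi v\|^2/(4\|v\|^2)$. By (4.4), this has expectation at least $\Lambda/(192X)$.

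By (4.3), every productive round therefore raises $\mathcal I$ by at least $10^{-4}$ in conditional expectation. For a large enough $c_1$, the expected number of productive rounds is at most $N'/20$.

*Step 3: the output.* With probability at least $0.9$, round $t+1$ would have a correct estimate $\hat\lambda$ and would not be productive. Assume this event. If $\tau>1$, then $\|R\|\ge\tau K/2$, and (4.1) gives $X\ge\|R\|-3\tau\ge\tau K/4$, a contradiction. So $\tau=1$ and $\operatorname{tr}\chi(R)<K/4$.

For $a>1$ we have $A-a\hat A\preceq B-a\hat B$, and for $a<1$ we have $a\hat A-A\preceq a\hat B-B$. Hence $\hat A^{-1}A$ has no more eigenvalues above any $a>1$, or below any $a<1$, than $R$ does. Since $\chi$ is monotone on each side of its zero at $1$, we get $\operatorname{tr}\chi(\hat A^{-1}A)<K/4$.

Passing from $\hat A^{-1}A$ to $M^{-1}A$ raises the ordered eigenvalues by a total of $1$ and makes them all at least $\mathrm e^{-\ell}$. Since $\chi'\le1$, we have $\operatorname{tr}\chi(M^{-1}A)\le K/4+1$. For $\lambda\ge\frac12$, we have $\varphi(\lambda)\le(\lambda-1)^2/\lambda\le3\chi(\lambda)$. For $\mathrm e^{-\ell}\le\lambda<\frac12$, we have $\varphi(\lambda)\le\ell\le6\ell\chi(\lambda)$. Therefore

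$$\mathrm{KL}(A\|M)\le3\ell(K/4+1)\le\ell K .$$

Appendix A gives the setup cost. For $K$ near its lower bound, $\log K=O(\ell)$, because $\mathrm{OPT}_k\le n\ell/2$ by (2.1). The total count then follows from (1.1) and $sk\ell^3\sqrt K\le\ell^5s^2k^2+\ell K$. ∎

In particular, if $A$ is exactly rank $k$ plus Vecchia, then $O(s^2k^2\ell^5+\log(1/\eta))$ products suffice, although neither summand is known. Plain Vecchia preconditioning can leave a widely spread spectrum even when $s=k=1$. For $A=\mathbf I+aa^\top$, its preconditioned eigenvalues interlace the numbers $1/(1+a_i^2)$, which can lie anywhere in $(0,1]$.

## 5. Limits of pivot selection.

This section explains why the algorithms go beyond pivots. It suffices to consider the diagonal pattern, for which the CNV approximation with pivot set $I$ has error

$$f(I)=\sum_{i\notin I}\frac12\log\frac{\operatorname{Var}(y_i\mid y_I)}{\operatorname{Var}(y_i\mid y_I,y_{>i})}=-\tfrac12\log\det R .$$

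Here $R$ is the correlation matrix of the nonzero block of $A/I$. A new pivot $j$ lowers $f$ by $-\frac12\sum_{i\ne j}\log(1-R_{ij}^2)$. If $q$ of the non-pivots have residual covariance $\mathbf I+a\mathbf1\mathbf1^\top$, then Fischer's inequality gives

$$f(I)\ge\tfrac12\big[q\log(1+a)-\log(1+qa)\big]. \tag{5.1}$$

**5.1. Greedy pivoting.** Let $I_t$ be the result of $t$ greedy steps on $f$, and let $f_k=\min_{|J|\le k}f(J)$. The bound stated in [12, Theorem 4.3] is $f(I_t)\le f_k+\mathrm e^{-t/k}(f(\emptyset)-f_k)$. It fails already for $k=2$.

**Proposition 5.1.** *For every $t\ge1$, there are matrices for which $f(I_t)/f(\emptyset)$ is arbitrarily close to $1$ while $f_2/f(\emptyset)$ is arbitrarily close to $0$.*

*Proof.* Let $g,\zeta,\xi_1,\xi_2,\dots$ be independent standard normals, and let $1/\eta$ be a large integer. Take the variables $g$ and $g+\eta\zeta$, the $\eta^{-4}$ variables $\eta\zeta+\xi_i$, and $t$ independent pairs with squared correlation $1-\eta^4$.

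A pivot in an untouched pair lowers $f$ by $2\log(1/\eta)$. Any other pivot lowers it by at most $\log(1/\eta)+O(1)$. So the first $t$ greedy steps go to the pairs. By (5.1), $f(I_t)\ge(\frac12-o(1))\eta^{-2}$, and $f(\emptyset)=f(I_t)+2t\log(1/\eta)$. On the other hand, pivoting on $g$ and $g+\eta\zeta$ reveals $\zeta$, so $f_2\le2t\log(1/\eta)$. Let $\eta\to0$. ∎

The increment in [12, (4.9)] is $-\log\big((A/I)_{jj}(A^{-1})_{jj}\big)$. By Cramer's rule, this is the increment of

$$\sum_{i\notin I}\log(A^{-1})_{ii}-\log\det(A^{-1})_{I^c,I^c},$$

which is twice the least *reversed* divergence $\mathrm{KL}(\hat A\|A)$ for the same sparsity pattern. The supermodularity argument of [12] is valid for that objective.

**5.2. Arbitrary pivot choosers.** The obstruction is not specific to greedy selection.

**Theorem 5.2** (Pivots are hard to choose). *Fix $\delta,b>0$, and assume that NP has no randomized quasi-polynomial-time algorithms. Then no randomized polynomial-time algorithm, given $k$ and a rational matrix $A$ with $\operatorname{cond}A\le n^4$, finds with probability at least $2/3$ a set $I$ such that*

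$$|I|\le k\log^bn\qquad\text{and}\qquad f(I)\le n^{1-\delta}(f_k+1).$$

*Proof.* We use a result of Foster, Karloff, and Thaler [8, Proposition 6]. Under the stated assumption, there are a polynomial $m=m(p)$, a function $k=k(p)$, and $\sigma=2^{\Omega(\sqrt{\log p})}$ such that no randomized polynomial-time algorithm distinguishes the following cases for $G\in\{0,1\}^{m\times p}$:

- (Yes) Some $x\in\{0,1\}^p$ with at most $k$ nonzeros satisfies $Gx=\mathbf1$.
- (No) Every $x\in\mathbb R^p$ with $\|Gx-\mathbf1\|^2\le1$ has at least $k\sigma$ nonzeros.

We may assume that $k\le p$ and that $p$ is large. Let $q=p^a$, where the fixed integer $a\ge\max\{4,4/\delta\}$ makes $q>m$. Take $g\sim\mathcal N(0,\mathbf I_m)$ and $\zeta=\mathbf1^\top g$. Let $A$ be the covariance of the $n=p+q$ variables

$$(G^\top g)_j+\xi_j/q\quad(1\le j\le p),\qquad\zeta/p+\xi_i'\quad(1\le i\le q),$$

where the noise terms are independent standard normals. Its eigenvalues lie in $[q^{-2},n^2]$.

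In the Yes case, pivot on the support of $x$. The residual variance of $\zeta$ is at most $k/q^2$. Each denominator in the formula for $f$ is at least the variance of that variable's own noise. Hence $f_k\le\frac p2\log(1+mq^2)+1$, and so $n^{1-\delta}(f_k+1)=o(q/p^2)$.

In the No case, any admissible set has $|I|<\min\{k\sigma,p^2\}$. Its pivots in the first group leave $\zeta$ with variance above $1$. Each pivot in the second group adds $p^{-2}$ to the reciprocal of that variance. So the residual variance of $\zeta$ lies in $[\frac12,m]$. Applying (5.1) to the remaining variables in the second group gives $f(I)\ge q/(20p^2)$.

Checking $|I|$ and evaluating $f(I)$ would therefore distinguish the two cases. ∎

On these same matrices, Algorithm 3.1 with exact $h$ and $\varepsilon=1$ has rank $O(k\log n)$ and expected error at most $2f_k+O(k\log^2n)$. Damped updates thus achieve a guarantee that is out of reach for pivots alone.

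We have not optimized the constants, analyzed rounding errors, or tested the algorithms numerically. We also leave open whether the additive term in Theorem 3.1 is necessary for general patterns, and whether its factor $1+\varepsilon$ can be attained at the cost of Algorithm 4.1.

## Appendix A. Operation counts.

**A.1. Shared operations.** Store the residual as $B=A-FF^\top$, where $F$ has at most $r$ columns. The Vecchia factor needs only the blocks $B_{S_i,S_i}$. It therefore uses $O(ns^2)$ entries of $A$, read once, and $O(ns^2(s+r))$ operations per round. A product with $B$ or $R$ costs one product with $A$ and $O(n(s+r))$ further operations. Each pivot reads one column of $A$, and each damped direction uses one product with $A$.

Algorithm 3.1 has $O(\log n)$ rounds with $O(k\log n)$ products each. This gives the cost in Theorem 3.1.

To apply $\hat A^{-1}$, let $Q$ be the coordinate projector onto the pivots, and write $\hat A=(\hat B+Q)+(FF^\top-Q)$. The first summand has inverse $CC^\top+Q$, and the second has rank at most $2r$. After $O(nr(s+r))$ setup operations, the Woodbury formula applies $\hat A^{-1}$ or $M^{-1}$ in $O(n(s+r))$ operations.

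**A.2. Algorithm 4.1.** For a standard Gaussian vector $g$ and a unit top eigenvector $a$ of $R$,

$$|a^\top g|^{1/q}\,\|R\|\le\|R^qg\|^{1/q}\le\|g\|^{1/q}\,\|R\| .$$

So $\hat\lambda=\sqrt2\,\|R^qg\|^{1/q}$ meets the requirement of step 1 for some $q=O(\log n)$.

The function $\lambda^{-1/2}$ is analytic and bounded by $\sqrt2$ inside the Bernstein ellipse of $[1,1+K]$ that passes through $1/2$. This ellipse has parameter $1+\Theta(K^{-1/2})$. By [20, Theorem 8.2], a Chebyshev interpolant of degree $O(\sqrt K\log K)$ has relative error at most $0.1$ on $[1,1+K]$. Substituting $1+\lambda/\tau$ and dividing by $\sqrt\tau$ gives the polynomial $\pi$.

Each round therefore uses $O(\sqrt K\log K)$ products with $A$, and there are $O(sk\ell^2)$ rounds.
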